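# How Optimistic Must a Follower Be? A Sharp Threshold for Partner-Aware Bandit Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

When two people explore together, one of them may give up on an option that the other still hopes for. We study this disagreement in Partner-Aware UCB, the leader–follower algorithm of Bıyık et al. (2022) for decentralized bandit teams. We determine its worst-case regret exponent for any number of agents and any repetition and window lengths. Regret is logarithmic on every instance if and only if each agent's confidence coefficient exceeds its predecessor's by at least the standard deviation of the difference between their observations. This corrects the published logarithmic guarantee. With the constants of the original analysis, a leader who sees every reward, and a follower who sees a fraction $p<1$, the exponent is exactly $\max\{0,\,3-2/p\}$. Improving the follower's sensor can therefore make regret almost linear. We find the smallest exploration constants that restore the guarantee, and show that under Gaussian noise the best hierarchy is a shortest Hamiltonian path through the agents' noises.

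## 1 Introduction

Two cooks are developing a dish. One chooses the base and the other the sauce. The first keeps preparing rice, because she thinks it might be excellent with curry. The second has already decided against that pairing, and serves soy sauce whenever he sees rice. Each responds sensibly to what they know. Yet curry is never tried again, so the first cook never loses hope, and the team never returns to the noodles that would have been best.

Bıyık et al. (2022) model such collaborations as a Multi-Armed Bandit (MAB) with coupled rewards and private observations. In their Partner-Aware UCB, a leader plays its part of the team action with the highest upper confidence bound. A follower predicts the leader's action and responds using its own bounds. They state a logarithmic regret bound for two agents when the leader repeats each action. They also propose, and test in simulation, a version without repetition and a hierarchy for larger teams.

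Our cooks predict each other perfectly, so good prediction cannot be enough. The follower must also keep exploring for as long as the leader needs. We ask: *how much more optimistic than its leader must a follower be, and what is lost when it falls short?*

Our main contributions are:

- We determine the exact worst-case regret exponent. The result covers Gaussian noise with any exploration constants, and partially observed Bernoulli rewards with a common constant, among other cases. It shows that Theorem 1 of Bıyık et al. (2022) is false as stated.
- We prove logarithmic regret at and above the threshold, for any number of agents and without repetition. We characterize the exploration constants that work whenever agents are ranked by observability.
- We show that optimism must accumulate along the hierarchy. This makes the choice of hierarchy a shortest path problem, in which the best observer is not always the best leader.

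## 2 Related Work

**Bandit Teams with Private Rewards.** Chang, Jafarnia-Jahromi, and Jain (2022) study joint-action bandits under several information asymmetries, and show that UCB over joint actions can have linear regret when rewards are private. Chang and Lu (2023) obtain logarithmic regret through a protocol in which deliberate deviations signal the elimination of an arm. Nguyen, Parada, and Chang (2026) sharpen it for Bernoulli rewards. These protocols have better gap dependence than our upper bound, but need an agreed code. We characterize when agents succeed by prediction alone.

**Hierarchical Learning.** The closest positive result is by Kao, Wei, and Subramanian (2022). Their follower sees the leader's current action. Their leader scores its actions by realized rewards, and enlarges *its own* bonus to cover the follower's regret. In Partner-Aware UCB the leader scores an action by its most promising completion, as in the Flat UCB tree search of Coquelin and Munos (2007). We find that the extra optimism must then go to the *follower*. Donahue et al. (2024) exhibit failures of leader–follower learning under misaligned utilities, whereas our agents share one objective.

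**Insufficient Exploration.** A single UCB agent with too small a bonus has polynomial regret, caused by rare underestimation of the best arm (Audibert, Munos, and Szepesvári 2009; see also Fan and Glynn 2021). This known effect is the first term of our formula, and we use the same kind of rare-event argument. The other terms describe disagreement between agents.

## 3 Problem Setting

There are $N\ge2$ agents. Agent $k$ has actions $\mathcal A_k=\{1,\dots,|\mathcal A_k|\}$, with $|\mathcal A_k|\ge2$. We call a team action $a\in\mathcal A=\prod_k\mathcal A_k$ a *cell*. An *instance* is a vector of means $\mu\in[0,1]^{\mathcal A}$ with a unique best cell $a_*$. Instances do not depend on the horizon $T$. With $\Delta_a=\mu_{a_*}-\mu_a$, the regret is
$$\mathsf R(T)=\mathbb E\sum_{t=1}^T\Delta_{a_t}.$$
This differs from the definition of Bıyık et al. by a constant factor.

Agents act simultaneously. Each then sees the cell played and a private observation $X^{(k)}$ with mean $\mu_a$. We attach to each cell an i.i.d. sequence of observation vectors, read in order as the cell is played. There are two models.

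**Partial Observability.** A reward $r\sim\mathrm{Bernoulli}(\mu_a)$ is drawn. Independently across agents, agent $k$ sees $r$ with probability $p_k\in(0,1]$ and sees $0$ otherwise. We let $X^{(k)}$ be this value divided by $p_k$. The scaling is only for the analysis, and agents need not know $p_k$. We assume that no two consecutive agents both have observability $1$.

**Gaussian Noise.** Here $X^{(k)}=\mu_a+\xi_k$, where $\xi\sim\mathcal N(0,\Sigma)$ and $\Sigma$ is positive definite. In this model we put $p_k=1$.

We treat the truth as agent $0$, with $X^{(0)}=\mu_a$ and $\xi_0=0$. The *disagreement* $d_k>0$ of agent $k$ with its predecessor is defined by
$$d_k^2=\sup_{\mu_a\in[0,1]}\operatorname{Var}\big(X^{(k-1)}-X^{(k)}\big).$$
Under partial observability, with $v_k=(1-p_k)/p_k$, this gives
$$d_1^2=p_1^{-2}\max_{0\le u\le p_1}u(1-u),\qquad d_k^2=v_{k-1}+v_k\quad(k\ge2).\tag{1}$$

## 4 Optimism in Partner-Aware Bandit Learning

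As in the original analysis, we take $\delta=T^{-2}$. Agent $k$ adds $\sqrt{c_k\log(1/\delta)/n}$ to its empirical reward for a cell played $n$ times, where $c_k>0$. Dividing by $p_k$ changes no decision and gives the index
$$f^{(k)}_a(n)=\bar X^{(k)}_a(n)+b_k\,w(n),\qquad w(n)=\sqrt{\frac{2\log T}{n}},\qquad b_k=\frac{\sqrt{c_k}}{p_k}.$$
Here $\bar X_a^{(k)}(n)$ is the average of the first $n$ observations, and $f_a^{(k)}(0)=\infty$. We call $b_k$ the *optimism* of agent $k$. We set $b_0=0$ and $f^{(0)}_a=\mu_a$. Ties are broken by a fixed order on cells.

**Leader.** In rounds $1,L+1,2L+1,\dots$, agent 1 finds the cell with the largest index $f^{(1)}$. It plays that cell's first coordinate for $L$ rounds.

**Followers.** In each round, agent $k\ge2$ predicts the actions of agents $1,\dots,k-1$. Among the cells consistent with the prediction, it finds the one with the largest index $f^{(k)}$ and plays its $k$-th coordinate. The prediction may be any randomized function of the past, with one requirement: if those agents played the same actions in each of the last $W$ rounds, it predicts these actions. The histogram predictor of Bıyık et al. qualifies.

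Define
$$\kappa_k=\left(\frac{(b_k-b_{k-1})_+}{d_k}\right)^2,\qquad \kappa=\min_{1\le k\le N}\kappa_k,\qquad D=L-1+(N-1)W.$$
Under partial observability, our sharp upper bound uses the condition
$$p_k\le\tfrac12\quad\text{or}\quad p_{k-1}^2c_k\le c_{k-1},\qquad\text{for each }k\ge2.\tag{2}$$
It holds for all observabilities when the agents use a common constant.

**Theorem 1.** *Fix $N$, the action sets, and $L,W\ge1$. Assume Gaussian noise, or partial observability with (2).*

*(i) On every instance,*
$$\mathsf R(T)\le 32(2D+1)\,b_N^2\,\Delta_{\max}\sum_{a\ne a_*}\frac{\log T}{\Delta_a^2}+O\big(1+T^{1-\kappa}\log T\big),$$
*where the implied constant does not depend on $T$.*

*(ii) For every $\gamma<1-\kappa$, there is an instance with $\mathsf R(T)\ge T^\gamma$ for all large $T$. If $b_N<b_{N-1}$, there is an instance with linear regret.*

*(iii) If $\kappa>0$, then on every instance*
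$$\liminf_{T\to\infty}\frac{\mathsf R(T)}{\log T}\ge 2b_N^2\sum_a\frac1{\Delta_a},$$
*where the sum is over the cells that differ from $a_*$ in the last coordinate only.*

*Consequently,*
$$\sup_{\mu}\ \limsup_{T\to\infty}\frac{\log\mathsf R(T)}{\log T}=(1-\kappa)_+,$$
*and regret is $O(\log T)$ on every instance if and only if $b_k-b_{k-1}\ge d_k$ for all $k$.*

*Without (2), part (ii) holds unchanged. Parts (i) and (iii) then hold with $d_k^2$ replaced, for $k\ge2$, by $\bar d_k^2=v_{k-1}+1/(4p_k^2)$.*

The mechanism is that of our cooks. After $n$ plays, agent $k$'s index for a cell typically exceeds agent $(k-1)$'s by $(b_k-b_{k-1})w(n)$. Their noises reverse this order with probability about $T^{-\kappa_k}$. If the reversal happens just as agent $k$ abandons the cell, its predecessor can wait for that cell until the horizon.

The main difficulty is misprediction. A mispredicting follower samples cells by accident, which adds regret but can also break a deadlock. For the upper bound we control these rounds deterministically (Appendix B). For the lower bound we show that they are a negligible fraction of exploration when gaps are small (Appendix C).

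## 5 Consequences

**Effect of Observability.** We begin with the setting of the original theorem, whose proof uses the constant $2$ for both agents.

**Corollary 1.** *Under partial observability, let $N=2$, $c_1=c_2=2$, $p_1=1$ and $p_2=p<1$. For all $L$ and $W$, the worst-case exponent is $(3-2/p)_+$. Regret is logarithmic on every instance exactly when $p\le2/3$.*

*Proof.* By (1), $\kappa_1=8$ and $\kappa_2=2(1-p)/p$. ∎

The exponent is $1/2$ at $p=0.8$ and tends to $1$ as $p\to1$. Taking $L=2$ and $W=1$ contradicts Theorem 1 of Bıyık et al. Our $2\times2$ counterexample has the form
$$\begin{pmatrix}\mu_0-\Delta&\mu_0\\ \mu_0+\Delta'&\mu_0\end{pmatrix},\qquad \Delta,\Delta'>0,$$
so every gap in their bound is positive. The error is in their Lemma 2, which assumes that the team samples each cell as often as the leader needs. Their Lemma 1 bounds these counts only from above.

They also suggest assigning roles at random when observabilities are unknown. With a common constant, the wrong assignment gives $b_2<b_1$, and hence linear regret on some instance.

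**Choice of Exploration Constants.** The guarantee can be restored without knowing the values of the observabilities.

**Corollary 2.** *The constants $c_1,\dots,c_N$ give logarithmic regret on every instance, for all observabilities $p_1\ge\dots\ge p_N$, if and only if*
$$\sqrt{c_1}\ge\tfrac12\qquad\text{and}\qquad\sqrt{c_k}-\sqrt{c_{k-1}}\ge\tfrac1{\sqrt2}\quad(k\ge2).$$

*Proof.* Suppose the inequalities hold. Then $b_1\ge1/(2p_1)\ge d_1$. For $k\ge2$ we have $v_{k-1}\le1/(4p_{k-1}^2)\le1/(4p_k^2)$, so
$$b_k-b_{k-1}\ge\frac{\sqrt{c_k}-\sqrt{c_{k-1}}}{p_k}\ge\frac1{\sqrt2\,p_k}\ge\bar d_k.$$
Conversely, take every $p_k=1/2$. Then (2) holds, $b_k=2\sqrt{c_k}$, $d_1=1$, and $d_k=\sqrt2$ for $k\ge2$. Apply Theorem 1. ∎

For example, $c_k=k^2/2$ works for every team size, with $L=1$ and any $W$.

**Choice of Hierarchy.** Under Gaussian noise, regard $\xi_0=0,\xi_1,\dots,\xi_N$ as points of $L^2$. An ordering $\pi$ of the agents, with $\pi(0)=0$, has length
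$$\ell(\pi)=\sum_{k=1}^N\|\xi_{\pi(k)}-\xi_{\pi(k-1)}\|_{L^2}.$$
By parts (i) and (iii), the last agent's optimism governs the cost of exploration, so the team should keep it small.

**Corollary 3.** *If the last agent has optimism $b$, the smallest worst-case exponent attainable with ordering $\pi$ is $(1-b^2/\ell(\pi)^2)_+$. Logarithmic regret on every instance is attainable exactly when $b\ge\ell(\pi)$. Finding a shortest ordering from $\Sigma$ is NP-hard.*

*Proof.* If $\kappa>0$, summing $b_k-b_{k-1}\ge\sqrt\kappa\,d_k$ gives $b\ge\sqrt\kappa\,\ell(\pi)$. Increments proportional to $d_k$ give equality.

For hardness, let $A$ be the adjacency matrix of a graph on $N$ vertices, and take the positive definite matrix $\Sigma=I+A/(2N)$. Every agent is at distance $1$ from $\xi_0$. Two agents are at distance $\sqrt{2-1/N}$ if adjacent and $\sqrt2$ otherwise. A shortest ordering is thus a Hamiltonian path of the graph whenever one exists. ∎

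Ranking agents by accuracy need not be optimal. Suppose three agents share a noise of variance $x_0$ and have independent private noises of variances $0<x_1<x_2<x_3$. Then
$$\ell(i,j,k)=\sqrt{x_0+x_i}+\sqrt{x_i+x_j}+\sqrt{x_j+x_k}.$$
A shortest ordering has $i<k$, and $\ell(1,3,2)>\ell(1,2,3)$. The two remaining candidates satisfy
$$\ell(2,1,3)-\ell(1,2,3)=F(x_0)-F(x_3),$$
where $F(x)=\sqrt{x+x_2}-\sqrt{x+x_1}$ is strictly decreasing. So when $x_0>x_3$, the second-best observer should lead and the best observer should sit in the middle.

## 6 Conclusion

**Summary.** Partner-Aware UCB has logarithmic regret on all instances precisely when each agent's extra optimism covers its disagreement with its predecessor. Otherwise the weakest link sets the regret exponent. Repeating actions or lengthening the prediction window does not change this exponent.

**Limitations and Future Work.** Our exponent is a worst case over instances, and we do not determine it for each instance. The hard instances have small gaps, and for $\kappa>0$ the deadlock is rare, so our results are compatible with the good empirical performance that Bıyık et al. report. When (2) fails, our two bounds need not match. We have not optimized the gap dependence in part (i).

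# Appendix

Appendix A shows how quickly predictions become correct. Appendix B proves parts (i) and (iii) of Theorem 1, and Appendix C proves part (ii).

## A Effect of Parameters $W$ and $L$

A *node* of agent $l$ is a prefix $v_{<l}=(v_1,\dots,v_{l-1})$ of a cell $v$. The cells extending it lie *below* it. In a given round, the node's *maximizer* is the cell below it with the largest index $f^{(l)}$. The node's *choice* is the maximizer's $l$-th coordinate. Following choices from the empty prefix leads to a cell $g_t$, the *target*. Counts and indices in a round are those at its start, and $n_a(T)$ is the final count of cell $a$.

**Lemma 1.** *Let $t>D$, and let $v$ be either $a_t$ or $g_t$. Suppose the choices at $v_{<1},\dots,v_{<j}$ are constant over rounds $t-D,\dots,t$. Then $a_t$ and $g_t$ agree in their first $j$ coordinates. If $j<N$, agent $j+1$ predicts correctly in round $t$.*

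*Proof.* Put $t_l=t-D+L-1+(l-1)W\le t$. We show by induction on $l\le j$ that agent $l$ plays $v_l$ throughout $[t_l,t]$, and that $a_t$ and $g_t$ agree in coordinate $l$.

In rounds $[t_1,t]$, the leader's latest decision was made no earlier than $t-D$, so it plays the constant choice at the root. For $l\ge2$, the induction hypothesis makes agent $l$ predict $v_{<l}$ throughout $[t_l,t]$, so it plays the constant choice there. In both cases this choice is the $l$-th coordinate of both $a_t$ and $g_t$. The last claim follows from $t_j\le t-W$. ∎

## B Proof of Parts (i) and (iii)

**Lemma 2.** *For every cell $a$, every $k\ge1$, $n\ge1$ and $m\le1$,*
$$\mathsf P\big(f^{(k-1)}_a(n)\ge m>f_a^{(k)}(n)\big)\le T^{-\kappa_k}.$$
*Without (2), this holds with $\bar d_k$ in place of $d_k$ for $k\ge 2$.*

*Proof.* We may assume $b_k>b_{k-1}$. Put $x=m-b_{k-1}w(n)$ and $x'=m-b_kw(n)$. The event is $\{\bar X^{(k-1)}\ge x,\ \bar X^{(k)}<x'\}$, and the claimed bound equals $\exp(-n(x-x')^2/(2d_k^2))$. In the Gaussian model it is the usual tail bound for $\bar X^{(k-1)}-\bar X^{(k)}$.

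Under partial observability we may assume $x'>0$. We use Chernoff's bound together with
$$\mathrm{kl}(u_0,u_1)=\int_{u_0}^{u_1}\frac{u-u_0}{u(1-u)}\,du\ \ge\ \frac{(u_1-u_0)^2}{2\max_u u(1-u)},\tag{3}$$
where $\mathrm{kl}$ is the Bernoulli divergence and $u$ ranges between $u_0$ and $u_1$.

For $k=1$, the event requires $\mu_a\ge x$ and has probability at most $\exp(-n\,\mathrm{kl}(p_1x',p_1\mu_a))$. Now (1) and (3) give the claim.

For $k\ge2$, write $p=p_{k-1}$ and $q=p_k$. Condition on the average $\bar r$ of the $n$ true rewards, and put $s=\min\{\bar r,x\}$. The two agents see independent $\mathrm{Bin}(n\bar r,p)$ and $\mathrm{Bin}(n\bar r,q)$ numbers of rewards. With the convention $0/0=0$, we claim
$$\mathsf P(\bar X^{(k-1)}\ge x\mid\bar r)\le e^{-n(x-s)^2/(2v_{k-1})},\qquad \mathsf P(\bar X^{(k)}<x'\mid\bar r)\le e^{-n(s-x')_+^2/(2v_k)}.\tag{4}$$

The first bound is trivial if $\bar r\ge x$, and the probability is zero if $\bar r<px$. Otherwise Chernoff's exponent is $ns\,\mathrm{kl}(px/s,p)$. For $u\in[p,px/s]$ we have $su(1-u)\le px(1-p)\le p(1-p)$, so (3) gives the bound.

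The second bound is immediate if $s\le x'$ or $q=1$. Otherwise, Chernoff's bound is
$$\inf_{\lambda\ge0}\exp\big(n[\lambda qx'+\bar r\log(1-q+qe^{-\lambda})]\big).$$
Replacing $\bar r$ by $s$ can only increase it, which gives the exponent $ns\,\mathrm{kl}(qx'/s,q)$. By (3), it suffices to show $su(1-u)\le q(1-q)$ for $u\in[qx'/s,q]$. This is clear if $q\le1/2$. The other alternative in (2) says $b_{k-1}\ge qb_k$, and then
$$su(1-u)\le q(s-qx')\le q(x-qx')\le q(1-q)m\le q(1-q).$$
Without (2), we use $su(1-u)\le1/4$, which replaces $v_k$ by $1/(4q^2)$.

Finally, multiply the two bounds in (4). Since $(x-s)+(s-x')_+\ge x-x'$, Cauchy–Schwarz completes the proof. ∎

Let $\Delta_{\min}$ be the smallest positive gap, and put $m=\mu_{a_*}-\Delta_{\min}/2$. Define the good event
$$G=\big\{f_a^{(k-1)}(n)\ge m\ \Rightarrow\ f_a^{(k)}(n)\ge m\ \text{ for all }a,\ k\ge1,\ n\le T\big\}.$$
Take a large constant $K$. For $n\le K\log T$ we apply Lemma 2. For larger $n$, all bonuses are at most $\Delta_{\min}/4$. A violation then needs an empirical mean to deviate by at least $\Delta_{\min}/4$, and these sub-Gaussian tails sum to $O(1/T)$. Hence
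$$\mathsf P(G^c)=O(T^{-\kappa}\log T+1/T).\tag{5}$$

Call a round with $a_t\ne a_*$ *active* if $f^{(N)}_{a_t}\ge m$ before or after its update, and *idle* otherwise. Let $S$ be the number of active rounds.

**Lemma 3.** *On $G$, at most $S+2D(S+1)$ rounds are suboptimal.*

*Proof.* Call a node *live* if its maximizer has index at least $m$. On $G$ we have three facts.

- Every prefix of $a_*$ is live.
- The chosen child of a live node is live. Hence all prefixes of the target are live, and $f^{(N)}_{g_t}\ge m$.
- An idle round leaves the maximizer of every live node, and its index, unchanged. Indeed, all indices of the played cell are below $m$ before and after the update.

Consider an interval containing no active round, and let $t_0$ be its first round. It suffices to show that it contains at most $2D$ idle rounds.

First, there cannot be $D+1$ consecutive idle rounds. The choices along the target would be constant, so by Lemma 1 the last of these rounds would play the target. Such a round is not idle. This settles the case in which $a_*$ is never played in the interval.

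Otherwise, let $t'$ be the last round of the interval that plays $a_*$. At most $D$ rounds of the interval follow it. We show by induction on $l$ that agent $l$ plays its coordinate of $a_*$ throughout $[t_0+L-1+(l-1)W,\ t']$.

If a decision of the leader in $[t_0,t']$ departs from $a_*$, all rounds until its next decision are idle. It therefore keeps making the same decision, which contradicts $a_{t'}=a_*$.

For $l\ge2$, the induction hypothesis makes agent $l$ predict $(a_*)_{<l}$ throughout the stated range. If it departs from $a_*$, the round is idle and its choice is unchanged. It then keeps departing through round $t'$, again a contradiction.

Thus every round of $[t_0+D,t']$ plays $a_*$. ∎

**Proof of (i).** Let $a\ne a_*$ and $u_a=32b_N^2\log T/\Delta_a^2$. For $n\ge u_a$, the inequality $f_a^{(N)}(n)\ge m$ requires $\bar X_a^{(N)}(n)\ge\mu_a+\Delta_a/4$. The expected number of such $n$ is $O(1)$, and each accounts for at most two active rounds. So $\mathbb ES\le\sum_{a\neq a_*} u_a+O(1)$. By Lemma 3,
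$$\mathsf R(T)\le\Delta_{\max}\big[(2D+1)\mathbb ES+2D+T\,\mathsf P(G^c)\big],$$
and (5) finishes the proof. ∎

**Proof of (iii).** Fix $\zeta\in(0,b_N)$. With probability tending to one, $G$ holds, $S\le\sqrt T$, and $|\bar X_a^{(N)}(n)-\mu_a|\le\zeta w(n)$ for all $a$ and $n\le T$. The last statement follows from the law of the iterated logarithm.

By Lemma 3, for large $T$ there is then a round in which $a_*$ has count at least $T/4$ and is played for at least the $(W+1)$-th time in a row. Agent $N$ predicts correctly in that round. Hence each cell $a$ in the sum satisfies
$$\mu_a+(b_N-\zeta)w(n_a(T))\le\mu_{a_*}+(b_N+\zeta)w(T/4).$$
This gives $n_a(T)\ge(2(b_N-\zeta)^2-o(1))\log T/\Delta_a^2$. Let $\zeta\to0$. ∎

## C Proof of Part (ii)

We build an instance with small gaps and tilt the observations of one cell. Under the tilted law, the team fails with high probability. We then compute the cost of the tilt.

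### C.1 The instance

If $b_1<\dots<b_N$, let $k$ minimize $\kappa_k$. Otherwise let $k$ be the largest index with $b_k\le b_{k-1}$. In both cases,
$$\kappa_k=\kappa\qquad\text{and}\qquad b_k<b_{k+1}<\dots<b_N.\tag{6}$$

Let $U=X^{(k-1)}-X^{(k)}$. Fix a mean $\mu_0\in(0,1)$, and let $d^2>0$ be the variance of $U$ at that mean. We can make $d$ arbitrarily close to $d_k$.

Let $b_-$ and $b_+$ be the smallest and largest of $b_1,\dots,b_N$, and put $\beta=b_+/b_-$. Fix $0<\eta\le\min\{b_-/4,1/2\}$ and set
$$h=(b_k-b_{k-1}+2\eta)_+,\qquad \tau_l=\frac{h}{d^2}\operatorname{Cov}_{\mu_0}(X^{(l)},U).$$
Thus $\tau_0=0$ and $\tau_{k-1}-\tau_k=h$.

We use the following cells.

- The cell to be tilted is $z=(1,\dots,1)$.
- The cell $s$ is $z$ with coordinate $k$ changed to $2$.
- The cell $y$ is $z$ with coordinate $k-1$ changed to $2$. If $k=1$, omit $y$ and every statement about it.
- The set $B$ consists of the cells other than $z$ whose first $k$ coordinates equal $1$.

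Put $\theta_z=-\tau_k-b_k-\eta$ and $K_0=|\theta_z|+\max_l|\tau_l|+6b_+$. Choose constants in this order.

1. By (6), choose $0<\zeta\le\eta/2$ and $\gamma_0\in(0,1)$ with $b_{l-1}+\zeta\le\gamma_0(b_l-\zeta)$ for all $l>k$.
2. Choose $M\ge K_0+1$ with $-M+\gamma_0(M+K_0)<-K_0$.
3. Choose $\alpha\in(0,1/8)$ with $(b_k+\zeta)/\sqrt{1-2\alpha}<b_k+\eta$.
4. Choose $0<\varepsilon<\eta/(6(5\beta)^N)$ with $\varepsilon\ne\theta_z$, and put $C=(2b_+/\varepsilon)^2$.

Set $\theta_y=\varepsilon$, $\theta_a=-M$ for $a\in B$, and $\theta_a=0$ for all remaining cells, including $s$. The instance is
$$\mu_a=\mu_0+\rho\,\theta_a,$$
where $\rho>0$ is a small constant, chosen last and independently of $T$. The unique best cell is $y$ or $z$; for $k=1$, note that $\theta_z=\eta$. Every cell other than these two has gap at least $\rho\varepsilon$.

Let $\mathsf Q$ be the law under which each observation vector of $z$ is reweighted by a density proportional to $\exp(\rho hU/d^2)$. All other randomness keeps its law under $\mathsf P$. By Taylor expansion, one tilted observation satisfies
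$$\mathbb E_{\mathsf Q}X^{(l)}=\mu_z+\rho\tau_l+O(\rho^2),\qquad \mathrm{KL}(\text{tilted}\,\|\,\text{original})=\frac{\rho^2h^2}{2d^2}+O(\rho^3).\tag{7}$$

We rescale by setting
$$\bar n=\frac{2\log T}{\rho^2},\qquad \omega(n)=\sqrt{\bar n/n}=\frac{w(n)}\rho,\qquad \varphi^{(l)}_a=\frac{f_a^{(l)}-\mu_0}{\rho}.$$
Let $H$ be the event that
$$\big|\varphi_a^{(l)}(n)-\theta_a-\tau_l\mathbf 1\{a=z\}-b_l\,\omega(n)\big|\le\zeta\,\omega(n)\tag{8}$$
for all $l\ge1$, for $1\le n\le T$ when $a\ne z$, and for $1\le n\le2C\bar n$ when $a=z$. For each sufficiently small $\rho$, (7) and the law of the iterated logarithm give $\mathsf Q(H)\to1$ as $T\to\infty$.

### C.2 Agents rarely change their minds

A round is a *crossing* if its update reverses some agent's ranking of two cells whose counts are both at most $C\bar n$. Let $J$ be the number of crossings. The next proof is a discrete version of the local time estimate given by Tanaka's formula.

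**Lemma 4.** *For every $\delta_0>0$ and all sufficiently small $\rho$, we have $\mathbb E_{\mathsf Q}[J\mathbf 1_H]\le\delta_0\bar n$ for all large $T$.*

*Proof.* It suffices to treat one agent $l$ and one pair of cells $v,v'$. Fix $\nu\in(0,1)$. At most $2\nu\bar n+2$ rounds play one of these cells while its count is below $\nu\bar n$.

In any other crossing of the pair, the unplayed cell's index lies between the played cell's old and new indices. On $H$, (8) then bounds $\omega$ for the unplayed cell. So both counts lie in $[\nu'\bar n,C\bar n]$, for some $\nu'\in(0,\nu]$ independent of $\rho$ and $T$.

The rounds with both counts in this range form an interval. Let $I$ be the set of its rounds that play $v$ or $v'$, so that $|I|\le2C\bar n+2$. Below, $K$ denotes constants that may depend on $\nu$ but not on $\rho$ or $T$.

Let $\Xi$ be the largest deviation of agent $l$'s empirical mean for either cell from its $\mathsf Q$-mean, over counts in $[\nu'\bar n,C\bar n+1]$. Doob's inequality gives $\mathbb E_{\mathsf Q}\Xi\le K/\sqrt{\bar n}\le K\rho$.

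Let $Z_t$ be the value of $\bar n(f_v^{(l)}-f_{v'}^{(l)})$ in round $t$. For $t\in I$, let $n$ be the played cell's count and $Y_t$ its new observation minus its $\mathsf Q$-mean. The update formula for an average, together with $|w(n+1)-w(n)|\le w(n)/(2n)$, gives
$$Z_{t+1}-Z_t=\pm\frac{\bar n}{n+1}Y_t+e_t,\qquad |e_t|\le K(\rho+\Xi),\qquad |Z_{t+1}|\le K\bar n(\rho+\Xi).$$
The factor $\bar n/(n+1)$ lies in $[1/K,K]$. Given the past and $a_t$, the variable $Y_t$ is centered, has variance at most $K$, and satisfies $1/K\le|Y_t|\le K$ with probability at least $1/K$. These bounds are uniform in small $\rho$, because the observation law at $\mu_0$ is nondegenerate.

The function $\psi(x)=\sqrt{1+x^2}$ is strictly convex and $1$-Lipschitz. By convexity,
$$\psi\Big(Z_t\pm\frac{\bar n}{n+1}Y_t\Big)-\psi(Z_t)$$
has nonnegative conditional mean. For any $A>0$, compactness shows that this mean is at least some $\pi_A>0$ whenever $|Z_t|\le A$, with $\pi_A$ independent of $\rho$ and $T$. The increments of $\psi(Z_t)$ telescope over $I$, and the terms $e_t$ alter their sum by at most $\sum_{t\in I}|e_t|$. Therefore
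$$\pi_A\,\mathbb E_{\mathsf Q}\#\{t\in I:|Z_t|\le A\}\le K\rho\,\bar n.$$

A crossing of the pair with $|Z_t|>A$ requires $|Z_{t+1}-Z_t|\ge A$. Since $\mathbb E_{\mathsf Q}\sum_{t\in I}|Z_{t+1}-Z_t|\le K\bar n$, the expected number of these is at most $K\bar n/A$.

In total, the pair contributes at most $2+\bar n(2\nu+K/A+K\rho/\pi_A)$. Choose $\nu$ small, then $A$ large, then $\rho$ small. ∎

Call round $t$ *calm* if $t>D$ and none of the preceding $D$ rounds is a crossing. At most $D(J+1)$ rounds are not calm. Let $H'$ be the event that $H$ holds and at most $\alpha\bar n/2$ rounds are not calm. By Lemma 4 and Markov's inequality, for small $\rho$ and large $T$,
$$\mathsf Q(H')\ge1-\eta.\tag{9}$$

### C.3 The deadlock

**Lemma 5.** *For large $T$, the event $H'$ implies*
$$E=\big\{n_z(T)<\lfloor\bar n\rfloor\ \text{ and }\ n_y(T)<\lfloor C\bar n\rfloor\big\}.$$

*Proof.* Suppose not. Consider only the rounds up to the play that first brings $z$ or $y$ to its limit. Then (8) applies to all cells throughout.

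*Step 1: choices are constant before calm rounds.* We claim that the maximizer has count at most $C\bar n$ at each of the following nodes:

- (a) every prefix of $y$, which includes $z_{<l}$ for $l<k$;
- (b) the node $z_{<k}$, as long as $z$ has count at most $\bar n/4$;
- (c) every node $z_{<l}$ with $l>k$.

This is clear if the maximizer is $y$ or $z$, so consider any other maximizer. In (a), its rescaled index is at least that of $y$, and hence at least $\varepsilon$. In (b), it is at least $\varphi_z^{(k)}\ge b_k-\eta-2\zeta\ge\varepsilon$. In both cases it has $\theta\le0$. In (c), it lies in $B$ and its rescaled index is at least $\varphi_z^{(l)}\ge-K_0\ge-M+\varepsilon$. In every case (8) gives $2b_+\omega\ge\varepsilon$, which proves the claim.

A change of maximizer at one of these nodes is therefore a crossing. So their choices are constant over $[t-D,t]$ whenever $t$ is calm.

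*Step 2: $z$ does not reach its limit first.* Suppose it does. More than $\alpha\bar n/2$ plays of $z$ occur at counts in $[\bar n/9,\bar n/4]$, so one occurs in a calm round $t_1$. By Step 1 and Lemma 1, $z$ is the target in that round. Also $|\varphi^{(l)}_z|\le K_0$ for every $l$ in that round.

We show by downward induction on $l=N,\dots,k+1$ that $z$ is the maximizer at $z_{<l}$ in round $t_1$. For $l=N$ this holds because $z$ is the target. Given the claim at $l$, every other cell $v$ below $z_{<l}$ satisfies $-M+(b_l-\zeta)\omega(n_v)\le K_0$. Counts only increase, so in round $t_1$ and all later rounds,
$$\varphi_v^{(l-1)}\le-M+\gamma_0(M+K_0)<-K_0.\tag{10}$$
Since $z$ is the target, the maximizer at $z_{<l-1}$ lies below $z_{<l}$. By (10) it must be $z$, which completes the induction.

Taking $l=k+1$ in (10) shows that $\varphi_v^{(k)}<0$ for all $v\in B$ from round $t_1$ on. If $k=N$, the set $B$ is empty and this is vacuous.

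Once $z$ has count at least $(1-2\alpha)\bar n$, which happens after $t_1$, we also have
$$\varphi_z^{(k)}\le-b_k-\eta+\frac{b_k+\zeta}{\sqrt{1-2\alpha}}<0.$$
But $\varphi_s^{(k)}>0$ always. From then on, the choice at $z_{<k}$ is not $1$.

Some calm round $t$ plays $z$ at a count of at least $(1-\alpha)\bar n$. For large $T$, the choice at $z_{<k}$ differs from $1$ throughout $[t-D,t]$. If $k=1$, the leader's latest decision lies in this range, so it does not play $1$. If $k\ge2$, Step 1(a) and Lemma 1 with $j=k-1$ show that agent $k$ predicts $z_{<k}$, so it does not play $1$. Both cases contradict $a_t=z$.

*Step 3: $y$ does not reach its limit first.* Suppose it does. Some calm round plays $y$ at a count of at least $C\bar n/4$. By Step 1 and Lemma 1, $y$ is the target in that round.

Let $V_l$ be the largest value of $\varphi^{(l)}$ below $y_{<l}$ in that round. Since $\omega(n_y)\le\varepsilon/b_+$, we have $V_N\le3\varepsilon$.

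For $l\ge k$, every cell below $y_{<l}$ is untilted and has $\theta\in\{0,\varepsilon\}$. By (8), such a cell has $\omega\le2V_l/b_-$, and hence $\varphi^{(l-1)}\le\varepsilon+4\beta V_l$. The maximizer at $y_{<l-1}$ is one of these cells, because $y$ is the target. So $V_{l-1}\le\varepsilon+4\beta V_l$, and iterating gives
$$V_{k-1}\le3\varepsilon(5\beta)^N<\eta/2.$$
However, $z$ also lies below $y_{<k-1}$, and its count is at most $\bar n$. Therefore
$$V_{k-1}\ge\varphi_z^{(k-1)}\ge\theta_z+\tau_{k-1}+b_{k-1}-\zeta=h-(b_k-b_{k-1})-\eta-\zeta\ge\eta/2,$$
a contradiction. ∎

### C.4 Change of measure

By (9) and Lemma 5, $\mathsf Q(E)\ge1-\eta$. The event $E$ is determined by the first $\lfloor\bar n\rfloor$ observations of $z$, the observations of the other cells, and the predictors' randomness. By (7), for small $\rho$ the divergence of $\mathsf Q$ from $\mathsf P$ on these variables is at most $(h^2/d^2+\eta)\log T$.

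The data-processing inequality, used as in Garivier, Ménard, and Stoltz (2019), gives
$$(1-\eta)\log\frac1{\mathsf P(E)}-\log2\ \le\ \mathrm{kl}\big(\mathsf Q(E),\mathsf P(E)\big)\ \le\ \Big(\frac{h^2}{d^2}+\eta\Big)\log T.$$
On $E$, all but $(C+1)\bar n=O(\log T)$ rounds lose at least $\rho\varepsilon$. Hence, for large $T$,
$$\mathsf R(T)\ge\frac{\rho\varepsilon}{8}\,T^{\,1-(h^2/d^2+\eta)/(1-\eta)}.$$
As $\eta\to0$ and $d\to d_k$, the exponent tends to $1-\kappa_k=1-\kappa$. This proves the first claim of (ii).

If $b_N<b_{N-1}$, then $k=N$, and $h=0$ for small $\eta$. In that case $\mathsf Q=\mathsf P$, so $\mathsf P(E)\ge1/2$ and the regret is linear. Condition (2) was not used in this appendix. ∎
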